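# Mixed Equilibria in Linear Cournot Capacity Expansion: Polynomial Time for Two Generators, PPAD-Complete for Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the closed-loop model of Murphy and Smeers, generators choose capacities and then compete in quantities in each segment of a load duration curve. The game may have no pure equilibrium, but it always has a mixed one. We determine how hard such an equilibrium is to find in the original setting: one node, affine demands with a common slope, linear costs, one technology per generator, and an arbitrary number of segments.

With two generators, an exact equilibrium can be computed in polynomial time. In it, one generator uses a single capacity and the other at most two. With three generators, computing an equilibrium to inverse-polynomial accuracy is PPAD-complete. The reason is that every two-player matrix game can be encoded, up to a small error, in a market with one base, one mid-merit and one peak generator.

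We also show that the advantage of the spot market survives randomization when demand is high enough that no plant is ever idle. For any number of generators, expected total capacity is then at least its open-loop level, and the expected time-averaged price is at most its open-loop level.

**Keywords:** Capacity investment; Equilibrium problems with equilibrium constraints; Mixed strategies; Computational complexity; Cournot competition

## 1 Introduction: Merchant investment without a pure equilibrium

Murphy and Smeers (2002) compare two organizations of a power market. In the open-loop game, plants are built and their output is sold at the same time. In the closed-loop game, plants are built first and then compete on a spot market. For a duopoly of a peak and a base generator, they find that the spot market leads to more capacity and lower prices.

Their analysis leaves two questions. The first is what the model predicts when it has no pure equilibrium, since their comparison is conditional on existence. The second is whether the structure that makes the duopoly manageable extends to several generators. Their stated aim is a computable model of investment, and they hope that sensitivity analysis will keep larger models within reach.

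Later work on this model has concentrated on pure strategies. Gabszewicz and Poddar (1997) had obtained existence for symmetric firms, and Grimm and Zöttl (2013) develop the symmetric case for electricity markets. Wogrin et al. (2013) compare open and closed-loop equilibria under different degrees of spot competition. The closest computational result is that of Grimm et al. (2022). For a closely related game with several asymmetric firms, they give an algorithm that lists all pure equilibria, and they show that the list is finite and can be empty.

Hardness results are known for much richer models. Carvalho et al. (2024) prove $\Sigma_2^p$-hardness of equilibrium existence when each leader solves a general linear bilevel program. Hajiaghayi and Mahdavi (2026) prove PPAD-hardness for one-stage Cournot games with many firms, many markets and demands of degree at least four. These results do not cover a fixed number of firms that each choose one capacity and face affine demand. We know of no earlier complexity result for mixed equilibria of that game.

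Mixed equilibria always exist, so they are the natural target for a method that must work on all data. Our main result locates the limit of such methods. Two generators can be solved exactly in polynomial time. Three generators can reproduce any two-player matrix game, so approximating their equilibrium is as hard as the general Nash problem. Unless every problem in PPAD is solvable in polynomial time, no algorithm for three generators is polynomial in the data and the inverse accuracy. This also applies to any model with a network or plant portfolios that contains ours as a special case.

We reduce from the matrix-game problem of Chen, Deng and Teng (2009). From that paper and from Daskalakis, Goldberg and Papadimitriou (2009) we borrow two ideas: hiding a game in a small perturbation of a game with larger stakes, and passing to well-supported equilibria. We also use the familiar split of a game into a common-interest and a zero-sum part (see Kalai and Kalai (2013)). The new observation is that the merit order supplies both parts. Segments in which the peaker drops below capacity give the other two generators a common payoff. Segments in which the mid-merit plant drops below capacity give them opposite payoffs.

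Section 2 describes the market and Section 3 solves the duopoly. Section 4 compares mixed closed-loop equilibria with the open-loop equilibrium. Section 5 treats three generators and contains the main result. Section 6 concludes. All proofs are in the appendix.

## 2 Background

There are $n$ generators at one node. Generator $i$ has investment cost $K_i>0$ and operating cost $\nu_i\ge0$. Segment $s=1,\dots,S$ has duration $d_s>0$ and inverse demand $p^s=\alpha^s-q^s$, where $\alpha^1>\dots>\alpha^S>0$. The common slope is normalized to one, and $T=\sum_s d_s$. A segment of integer duration is equivalent to that many copies of a unit segment.

Generator $i$ chooses a capacity $x_i\in[0,\alpha^1]$; more could never be used. We call $t_i=\nu_i+x_i$ its *threshold*. Given $x$, the Cournot equilibrium of segment $s$ is the unique solution of

$$y_i^s=\min\{x_i,(p^s-\nu_i)^+\},\qquad p^s+\sum_i y_i^s=\alpha^s. \tag{1}$$

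A plant therefore reaches its capacity when the price reaches its threshold. Its profit and its total scarcity rent are

$$\Pi_i(x)=\sum_s d_s(p^s-\nu_i)y_i^s-K_ix_i,\qquad \Lambda_i(x)=\sum_s d_s\lambda_i^s,\quad \lambda_i^s=(p^s-t_i)^+ .$$

**Definition 1** *Let the generators draw their capacities independently. The profile is an $\varepsilon$-equilibrium if no generator can raise its expected profit by more than $\varepsilon$. It is $\varepsilon$-supported if every point in each generator's support earns within $\varepsilon$ of that generator's best response. A mixed closed-loop equilibrium is a 0-equilibrium.*

Profits are continuous on a compact set, so a mixed equilibrium exists (Glicksberg (1952)). By continuity it is 0-supported.

An extra unit of capacity earns the scarcity rent and may also displace the output of rivals. The second effect vanishes for the generator with the highest threshold.

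**Lemma 1** *The rent $\Lambda_i$ is continuous and nonincreasing in every capacity. For fixed $x_{-i}$, the profit $\Pi_i$ is continuous and piecewise quadratic in $x_i$. Except at finitely many points,*

$$\Lambda_i-K_i\ \le\ \frac{\partial\Pi_i}{\partial x_i}\ \le\sum_{s:\,p^s>t_i}d_s(p^s-\nu_i)-K_i. \tag{2}$$

*The first inequality is an equality if $t_i\ge t_j$ for every rival $j$ with $x_j>0$.*

The following condition ensures that every price exceeds every operating cost, whatever the capacities. We impose it only where stated.

**Assumption 1 (no idle plant)** $\ \alpha^S+\sum_j\nu_j>(n+1)\max_j\nu_j$.

## 3 The duopoly case: existence and computation

Label the two generators $p$ and $b$ so that $K_p\le K_b$. Murphy and Smeers trace the absence of a pure equilibrium to jumps in the reaction function of $b$. Such a jump can be filled by letting $b$ randomize between its two ends. One must still check that $p$, whose profit need not be concave, has no reason to deviate. Lemma 1 provides this check.

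**Theorem 1** *Every market with two generators has a mixed closed-loop equilibrium in which $p$ uses one capacity and $b$ uses at most two. For rational data, such an equilibrium can be computed exactly in polynomial time. Its capacities and probabilities lie in an extension of $\mathbb Q$ of degree at most two.*

Assumption 1 is not needed, so the theorem covers the whole of the original duopoly model.

## 4 Closed-loop versus open-loop in mixed strategies

At the open-loop equilibrium $x^o$, outputs satisfy (1) and capacities satisfy

$$\Lambda_i(x^o)\le K_i,\quad\text{with equality if }x_i^o>0. \tag{3}$$

Randomization leaves the market short of capacity in some realizations, so it could conceivably cancel the benefit of a spot market. Under Assumption 1 this does not happen in expectation.

**Theorem 2** *Let Assumption 1 hold, with any number of generators. Every mixed closed-loop equilibrium satisfies*

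$$\sum_{s\le k}d_s\,E[p^s]\le\sum_{s\le k}d_s\,p^s(x^o)\quad(k=1,\dots,S),\qquad E\Big[\sum_i x_i\Big]\ge\sum_i x_i^o .$$

The case $k=1$ compares peak prices, and the case $k=S$ compares time-averaged prices. We do not claim a comparison in each segment separately.

## 5 The closed-loop model with three generators

We now consider a base generator $b$, a mid-merit generator $m$ and a peak generator $p$. Throughout this section, $N$ is an integer larger than a suitable absolute constant. Constants in $O(\cdot)$ are absolute.

### 5.1 The reduced game

We will build a market in which the capacities stay close to a large number $L$. Write

$$x_b=L+u,\qquad x_m=L+v,\qquad x_p=L+z.$$

Given convex functions $F,G,H$ on $\mathbb R$, the *reduced game* has actions $u,v,z\in\mathbb R$ and payoffs

$$\begin{aligned}
\pi_b&=-u(u+v+z)+F(u+v+2z)+G(u+3v)-H(u),\\
\pi_m&=-v(u+v+z)+F(u+v+2z)-G(u+3v),\\
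\pi_p&=-z(u+v+z).
\end{aligned} \tag{4}$$

Mixed strategies in this game are taken to have bounded support. The first term of each payoff is that of an ordinary Cournot game. The functions $F$, $G$ and $H$ will come from segments whose prices are near the thresholds of $p$, $m$ and $b$, respectively.

### 5.2 Encoding a matrix game

Let $A$ and $B$ be rational $N\times N$ payoff matrices with entries in $[0,1]$. Put

$$M=20N,\quad R=30N^2,\quad \delta=N^{-1},\quad \gamma=N^{-7},\quad I=\{\pm1,\dots,\pm N\}.$$

Row $i$ will correspond to the two actions $u=\pm i$, and column $j$ to the two actions $v=\pm Mj$.

Let $\theta(w;r)$ equal 1 for $|w|\le r$ and 0 for $|w|\ge r+1/10$. In between, let it equal $1-3h^2+2h^3$ with $h=10(|w|-r)$. With all sums taken over $I$, define

$$\begin{aligned}
\varphi(u)&=\sum_i\theta(u-i;0),\\
\chi(w)&=\sum_j\Big(1-\frac{(w-Mj)^2}{M^2}\Big)\,\theta(w-Mj;5N),\\
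f(w)&=\tfrac12\sum_{i,j}(A_{|i||j|}+B_{|i||j|})\,\theta(w-i-Mj;\tfrac15),\\
g(w)&=\tfrac12\sum_{i,j}(A_{|i||j|}-B_{|i||j|})\,\theta(w-i-3Mj;\tfrac15).
\end{aligned}$$

The terms of each sum have disjoint supports. Hence all four functions are bounded by one in absolute value, are continuously differentiable, and have piecewise second derivatives $O(1)$. The functions $\varphi$ and $\chi$ attract $b$ and $m$ to the intended actions. The functions $f$ and $g$ carry the matrix game.

Let $q_r(w)=w^2-((|w|-r)^+)^2$. This function is quadratic on $[-r,r]$ and affine on either side. Set

$$\begin{aligned}
F&=\tfrac32q_R+\delta\chi+\gamma f,\qquad\qquad G=\tfrac1{18}q_{30R}+\gamma g,\\
H(u)&=\big(\tfrac59-\delta/M^2\big)q_{N+2}(u)+N^3(|u|-N-1)^+-\delta\varphi(u).
\end{aligned} \tag{5}$$

Each small perturbation is supported where the corresponding $q_r$ is quadratic. Thus $F$, $G$ and $H$ are convex for large $N$.

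The coefficients in (5) cancel the Cournot curvature of $b$ and $m$. Each is left with a linear term whose slope depends on the mean actions. The peaker's reaction drives these means to zero. Both generators must then use actions of both signs, which forces the slopes to be negligible. Only the matrix game remains.

Define the *label* of $u$ as $|i|$, where $i\in I$ is nearest to $u$. Define the label of $v$ as $|j|$, where $j\in I$ is nearest to $v/M$. Ties are broken arbitrarily.

**Lemma 2** *Let $F,G,H$ be given by (5).*

*(i) In every $N^{-14}$-supported equilibrium of the reduced game, the distributions of the two labels form an $N^{-4}$-equilibrium of $(A,B)$.*

*(ii) Every Nash equilibrium of $(A,B)$ is the pair of label distributions of an exact equilibrium of the reduced game supported in $[-R,R]^3$.*

### 5.3 Construction of the load duration curve

Put $C=N^4$ and $L=3N^{44}$. The functions in (5) are $C$-Lipschitz and are affine on either side of $[-C,C]$.

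Interpolate $F$ linearly at the knots $a\in L^{-1}\mathbb Z\cap[-C,C]$. Round the initial slope and the slope increments down to multiples of $L^{-2}$. This gives

$$F(w)=\text{const}+F_-w+\sum_aF_a(w-a)^++O(C^4/L)\qquad(|w|\le4C^3), \tag{6}$$

with $F_a\ge0$ and $\hat F=\sum_aF_a\le2C$. Define $G_-,G_a,\hat G$ and $H_-,H_a,\hat H$ in the same way.

The market has the following segments. Those of zero duration are omitted.

| Segment | Intercept | Duration |
|---|---|---|
| Peak | $25L$ | $1$ |
| Type $F$, one per knot $a$ | $14L/3+a$ | $2F_a/L$ |
| Type $G$, one per knot $a$ | $4L+a$ | $6G_a/L$ |
| Type $H$, one per knot $a$ | $3L+4a$ | $3H_a/(2L)$ |
| Off-peak | $2L$ | $C^2/L$ |

The operating costs are $\nu_b=0$, $\nu_m=L/3$ and $\nu_p=2L/3$. The investment costs are

$$\begin{aligned}
K_b&=21L-\nu_b+\tfrac43\hat F+5\hat G+\hat H-(F_-+G_--H_-),\\
K_m&=21L-\nu_m+\tfrac23\hat F+3\hat G-(F_--3G_-),\\
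K_p&=21L-\nu_p .
\end{aligned} \tag{7}$$

Assumption 1 holds because $3L>8L/3$. Since $K_i+\nu_i=21L+O(C)$ and $T\ge1+C^2/L$, the technologies have the usual order: the peaker is cheapest to build, and the base plant is cheapest when run for the whole horizon. The number of segments is polynomial in $N$. After a change of units, all data are integers bounded by a polynomial in $N$.

**Lemma 3** *Every $N^{-15}$-supported equilibrium of this market is, in the coordinates $(u,v,z)$, an $N^{-14}$-supported equilibrium of the reduced game. Every exact equilibrium of the reduced game supported in $[-C,C]^3$ is an $N^{-15}$-supported equilibrium of the market.*

### 5.4 Universality and complexity

Lemmas 2 and 3 together show that three generators can play any matrix game.

**Theorem 3** *Let $(A,B)$ be a rational $N\times N$ game with payoffs in $[0,1]$ and $N$ sufficiently large. One can construct in polynomial time a three-generator market that satisfies Assumption 1 and has the following properties.*

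*(i) In every $N^{-15}$-supported equilibrium, and hence in every mixed closed-loop equilibrium, the labels of the base and mid-merit capacities form an $N^{-4}$-equilibrium of $(A,B)$.*

*(ii) Every Nash equilibrium of $(A,B)$ arises in this way from an $N^{-15}$-supported equilibrium.*

The two-point structure of Theorem 1 therefore has no counterpart for three generators.

**Corollary 1** *For every $k$, there is a three-generator market in which every mixed closed-loop equilibrium has two generators each randomizing over at least $k$ capacities.*

Consider now the following problem. The input is a market with integer data and an integer $1/\varepsilon$, all written in unary. The output is a finitely supported $\varepsilon$-equilibrium. The unary encoding means that hardness cannot come from large numbers or from exponentially high precision.

**Theorem 4** *For every fixed $n\ge3$, this problem is PPAD-complete. It remains so under Assumption 1.*

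### 5.5 Discussion

Murphy and Smeers see the enumeration of second-stage complementarity sets as the main computational obstacle. Theorem 4 exhibits a different one. Each generator is at capacity in an initial range of segments, so our markets have at most $(S+1)^3$ operating regimes. These can all be listed, and the equilibrium problem is still hard.

The result concerns the worst case. The construction uses many short segments, and the randomization is small relative to installed capacity. A shrinking tolerance is also unavoidable. If $n$ is fixed and $\varepsilon$ is a fixed fraction of $\alpha^1(T\alpha^1+\max_iK_i)$, then (2) reduces the problem to a game of constant size.

## 6 Conclusion

Mixed strategies give the closed-loop model a prediction for all data. For two generators, an equilibrium is simple and can be computed exactly. When no plant is idle, every equilibrium preserves in expectation the advantage of the spot market in total capacity and average price, for any number of generators.

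The computational simplicity ends with the third generator, with no need for a network, nonlinear demand or fixed costs. Unless PPAD is tractable, an efficient and accurate method must restrict the data or adopt a weaker equilibrium concept. We leave open which regularity conditions on the load duration curve restore tractability, and how much of Theorem 2 survives when plants can be idle.

## References

Carvalho, M., G. Dragotto, F. Feijoo, A. Lodi and S. Sankaranarayanan. 2024. When Nash meets Stackelberg. *Management Science* 70. arXiv:1910.06452.

Chen, X., X. Deng and S.-H. Teng. 2009. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM* 56(3), Article 14.

Daskalakis, C., P.W. Goldberg and C.H. Papadimitriou. 2009. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39(1), 195–259.

Gabszewicz, J.J. and S. Poddar. 1997. Demand fluctuations and capacity utilization under duopoly. *Economic Theory* 10(1), 131–146.

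Glicksberg, I.L. 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3, 170–174.

Grimm, V., D. Nowak, L. Schewe, M. Schmidt, A. Schwartz and G. Zöttl. 2022. A tractable multi-leader multi-follower peak-load-pricing model with strategic interaction. *Mathematical Programming* 195, 605–647.

Grimm, V. and G. Zöttl. 2013. Investment incentives and electricity spot market competition. *Journal of Economics & Management Strategy* 22(4), 832–851.

Hajiaghayi, M. and M. Mahdavi. 2026. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931.

Kalai, A. and E. Kalai. 2013. Cooperation in strategic games revisited. *Quarterly Journal of Economics* 128(2), 917–966.

Murphy, F.H. and Y. Smeers. 2002. Generation capacity expansion in imperfectly competitive restructured electricity markets. Working paper. Published in *Operations Research* 53(4), 2005, 646–661.

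Wogrin, S., B.F. Hobbs, D. Ralph, E. Centeno and J. Barquín. 2013. Open versus closed loop capacity equilibria in electricity markets under perfect and oligopolistic competition. *Mathematical Programming* 140, 295–322.

## Appendix

### Proof of Lemma 1

By (1), $p^s$ is continuous, piecewise affine and nonincreasing in each capacity. This gives the claims on $\Lambda_i$ and on the form of $\Pi_i$.

If $p^s\le t_i$, raising $x_i$ leaves segment $s$ unchanged. If $p^s>t_i$, then away from breakpoints $\partial p^s/\partial x_i=-1/(1+r^s)$, where $r^s$ counts the rivals with $\nu_j<p^s<t_j$. Hence

$$\frac{\partial\Pi_i}{\partial x_i}=\sum_{s:\,p^s>t_i}d_s\Big(p^s-\nu_i-\frac{x_i}{1+r^s}\Big)-K_i,$$

which gives (2). If $t_i\ge t_j$ for all rivals with positive capacity, every $r^s$ in this sum is zero. ∎

### Proof of Theorem 1

*A sufficient condition.* Fix $x_p$, and let $b$ randomize over finitely many best responses to it. We claim that this profile is an equilibrium if

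$$E\Lambda_p\le K_p,\quad\text{with equality if }x_p>0. \tag{A.1}$$

Let $x_b$ be the largest point of the support. Suppose that $x_b>0$ and $t_b>t_p$. Near $x_b$, Lemma 1 shows that $\Pi_b$ has the continuous derivative $\Lambda_b-K_b$. This derivative is negative at $\alpha^1$, so optimality gives $\Lambda_b=K_b>0$. Since $t_p<t_b$, we get $\Lambda_p>\Lambda_b\ge K_p$ at this point. The rent $\Lambda_p$ is at least as large at the other support points, which contradicts (A.1).

Thus $t_b\le t_p$ at every positive support point. For peak capacities above $x_p$, Lemma 1 shows that the expected marginal profit equals $E\Lambda_p-K_p\le0$. For peak capacities below $x_p$, it is at least $E\Lambda_p-K_p\ge0$. So $x_p$ is a global best response.

*Existence.* Let $J_+$ be the set of $x_p$ for which some best response of $b$ gives $\Lambda_p\ge K_p$. Let $J_-$ be the set for which some best response gives $\Lambda_p\le K_p$. Both sets are closed, they cover $[0,\alpha^1]$, and $\alpha^1\in J_-$.

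If $0\in J_-$, then (A.1) holds with a single best response. Otherwise both sets are nonempty, so they intersect. At a common point, a mixture of at most two best responses gives $E\Lambda_p=K_p$.

*Computation.* The regimes of (1) are separated by $O(S)$ rational lines. These cut $[0,\alpha^1]^2$ into $O(S^2)$ polygons. On each polygon $\Lambda_p$ is affine and $\Pi_b$ is quadratic. As a function of $x_b$, the latter is either strictly concave or strictly decreasing.

Every best response therefore lies on a nonvertical edge of a polygon, or on the line $\partial\Pi_b/\partial x_b=0$ inside one. This gives $O(S^2)$ candidates. Each is a rational affine function of $x_p$ on a closed interval, along which $\Pi_b$ is quadratic and $\Lambda_p$ is affine.

List the endpoints of these intervals, the isolated roots of the pairwise profit differences, and the isolated roots of $\Lambda_p-K_p$. Between consecutive listed values, the optimal candidates and the signs of $\Lambda_p-K_p$ do not change. Since $J_+\cap J_-$ is closed, it contains a listed value whenever it is nonempty.

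It suffices to test 0 and these polynomially many values. Each has degree at most two over $\mathbb Q$ and polynomial encoding length. The base capacities and the probabilities solving (A.1) lie in the same field. ∎

### Proof of Theorem 2

A bar denotes an expectation in the mixed equilibrium, and the superscript $o$ denotes an open-loop value. Under Assumption 1, $\lambda_i^s=p^s-\nu_i-y_i^s$ at every capacity vector.

At each point in the support of generator $i$, the expected rent is at most $K_i$. Otherwise (2) would make a small expansion profitable. Hence

$$\sum_sd_s\bar\lambda_i^s\le K_i,\qquad\bar\lambda_i^s\ge0 .$$

By (1), $\bar y_i^s$ and $y_i^{so}$ are nonincreasing in $s$. Put $\Delta^s=\bar p^s-p^{so}$ and $e_i^s=\bar y_i^s-y_i^{so}$. Then

$$\sum_ie_i^s=-\Delta^s,\qquad e_i^s=\Delta^s-\bar\lambda_i^s+\lambda_i^{so}.$$

Fix $k<S$. For a sequence $a$, write $Z(a)=\sum_{s\le k}d_s(a^s-a^{k+1})$. Each generator falls in one of two cases.

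1. It is at capacity in segment $k+1$ of the open-loop equilibrium. Then $y_i^{so}$ is constant for $s\le k+1$, so $Z(e_i)=Z(\bar y_i)\ge0$.
2. It is not. Then $x_i^o>0$ and $\lambda_i^{so}=0$ for $s>k$. By (3), $Z(\lambda_i^o)=K_i\ge Z(\bar\lambda_i)$, so $Z(e_i)\ge Z(\Delta)$.

If $r$ generators are in the second case, summing gives $-Z(\Delta)\ge rZ(\Delta)$. Hence $Z(\Delta)\le0$. This says that the weighted average of $\Delta^1,\dots,\Delta^k$ is at most $\Delta^{k+1}$, so these averages are nondecreasing in $k$.

Now take $Z(a)=\sum_{s\le S}d_sa^s$. If $x_i^o=0$, then $Z(e_i)\ge0$. If $x_i^o>0$, then $Z(e_i)\ge Z(\Delta)$ by (3). Again $Z(\Delta)\le0$. The last average is therefore nonpositive, and so are all the others.

Finally, (3) and $K_i>0$ imply $y_i^{1o}=x_i^o$. Hence

$$E\sum_ix_i\ \ge\ \alpha^1-\bar p^1\ \ge\ \alpha^1-p^{1o}=\sum_ix_i^o.\qquad∎$$

### Proof of Lemma 2

Take an $\varepsilon$-supported equilibrium with $\varepsilon=N^{-14}=\gamma^2$. Denote the mean actions by $\bar u,\bar v,\bar z$.

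**Step 1: bounds on the supports.** The expected payoff of $p$ is $-z^2-z(\bar u+\bar v)$. On its support, therefore,

$$\big|z+\tfrac12(\bar u+\bar v)\big|\le\gamma. \tag{A.2}$$

By convexity, the slopes of $F$ and $G$ are bounded by those of their tails, so $|F'|\le3R$ and $|G'|\le10R/3$. Put $c=(\bar u+\bar z)/2$. The expected marginal payoff of $m$ differs from $-2(v+c)$ by at most $13R$. Its support thus satisfies $|v+c|\le6.5R+1$, since otherwise a move of length one toward $-c$ gains more than $\varepsilon$.

By (A.2), $4c=\bar u-\bar v+O(\gamma)$. Hence $3|c|\le|\bar u|+6.5R+2$, and

$$|v|\le\tfrac13|\bar u|+9R,\qquad|\bar v+\bar z|\le\tfrac23|\bar u|+O(R).$$

For $u>N+1$, the expected marginal payoff of $b$ is at most $-2u+\frac23|\bar u|+O(R)-N^3$. The symmetric bound holds for $u<-N-1$. If the support point of largest absolute value had $|u|>N+2$, moving it one unit toward zero would gain more than $\varepsilon$. So the supports satisfy $|u|\le N+2$ and $|v|\le9R+N$.

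From now on we consider only actions with $|u|\le N+2$ and $|v|\le9R+30N$. For these, $|u+3v|\le30R$, so $q_{30R}$ and $q_{N+2}$ are exact squares.

**Step 2: the mid-merit generator.** The squares in $\pi_m$ give $v^2$ the coefficient $-1+\frac32-\frac9{18}=0$. Write $w=u+v+2z$. Up to a constant, the expected payoff of action $v$ is

$$v\tau_m+E\Big[\delta\chi(w)-\tfrac32\big((|w|-R)^+\big)^2+\gamma\big(f(w)-g(u+3v)\big)\Big],\qquad\tau_m=\tfrac53\bar u+5\bar z. \tag{A.3}$$

For fixed $v$, the random variable $w$ lies in an interval of length at most $2N+5$. This interval meets the support of at most one term of $\chi$. If it meets none, then $E\chi(w)=0$. If it meets the term $j$, then $\chi(w)\le1-(w-Mj)^2/M^2$ on the whole interval. Therefore

$$E\chi(w)\le\chi_0-\frac{(v-v_j)^2}{M^2}, \tag{A.4}$$

where

$$v_j=Mj-\bar u-2\bar z,\qquad\chi_0=1-\frac{\operatorname{Var}(u+2z)}{M^2}\ge\tfrac12 .$$

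If $|v-v_j|\le1$, then (A.4) is an equality and $|w|\le R$.

By (A.2), $v_{\pm1}=\bar v\pm M+O(\gamma)$. One of these two actions earns at least $\bar v\tau_m+(M-1)|\tau_m|+\delta\chi_0-O(\gamma)$. The average of (A.3) over the strategy of $m$ is at most $\bar v\tau_m+\delta\chi_0+O(\gamma)$. Hence $\tau_m=O(\gamma)$. Together with (A.2), this gives

$$\bar z=-\tfrac13\bar u+O(\gamma),\qquad\bar v=-\tfrac13\bar u+O(\gamma). \tag{A.5}$$

Comparing any support point $v$ with $v_1$ now yields

$$E\chi(w)\ge\chi_0-O(R\gamma/\delta)=\chi_0-O(N^{-4}).$$

By (A.4), there is $j=j(v)\in I$ with

$$|v-v_j|=O(N^{-1}). \tag{A.6}$$

**Step 3: the base generator.** Let $|u|\le N+2$, and let $v$ and $z$ be support points. By (A.2) and (A.6), $|w-Mj(v)|\le2N+5$. Hence $|w|\le R$ and $\chi(w)=1-(w-Mj(v))^2/M^2$.

The squares in $\pi_b$, including this one, give $u^2$ the coefficient

$$-1+\tfrac32+\tfrac1{18}-\delta/M^2-\big(\tfrac59-\delta/M^2\big)=0 .$$

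Up to a constant, the expected payoff of action $u$ is therefore

$$u\tau_b+\delta\varphi(u)-N^3(|u|-N-1)^++\gamma E\big[f(w)+g(u+3v)\big]. \tag{A.7}$$

By (A.5), its slope coefficient is

$$\tau_b=\tfrac73\bar v+5\bar z-\frac{2\delta}{M^2}E\big[v+2z-Mj(v)\big]=-\tfrac{22}9\bar u+O(N^{-2}).$$

In particular, $\bar u\tau_b\le O(N^{-4})$.

One of the actions $u=\pm1$ earns at least $|\tau_b|+\delta-O(\gamma)$. The average of (A.7) over the strategy of $b$ is at most $\bar u\tau_b+\delta+O(\gamma)$. Hence $\tau_b=O(N^{-4})$. It follows that $\bar u$, $\bar v$ and all support points $z$ are $O(N^{-2})$.

Comparing any support point $u$ with the action 1 gives $\delta\varphi(u)\ge\delta-O(N^{-3})>0$. So $u$ is within $1/10$ of some $i\in I$. By (A.6), every support point $v$ is within $O(N^{-1})$ of $Mj(v)$.

**Step 4: the matrix game.** Suppose that $|u-i|\le1/10$, that $|v-Mj|\le1/40$, and that $z$ is a support point. Then $w$ is within $1/5$ of $i+Mj$, and $u+3v$ is within $1/5$ of $i+3Mj$. Therefore

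$$f(w)+g(u+3v)=A_{|i||j|},\qquad f(w)-g(u+3v)=B_{|i||j|}.$$

Let $P$ and $Q$ be the label distributions. For such actions, (A.7) and (A.3) become

$$u\tau_b+\delta\varphi(u)+\gamma(AQ)_{|i|}\qquad\text{and}\qquad v\tau_m+\delta\Big(\chi_0-\frac{(v-v_j)^2}{M^2}\Big)+\gamma(P^\top B)_{|j|}. \tag{A.8}$$

The middle terms are largest at $u=i$ and $v=v_j$. Their maxima do not depend on $i$ or $j$.

Since $\bar u=O(N^{-2})$, the support of $b$ contains points of both signs. Choose one near an $i$ with $i\tau_b\le0$. Moving it to $-i$ keeps the label and gains at least $|\tau_b|$, so $|\tau_b|\le\varepsilon$. The same argument, with a move to $v_{-j}$, gives $|\tau_m|\le\varepsilon$.

The linear terms in (A.8) are thus $O(N^2\varepsilon)$. Compare each support point with all the actions $i'$ or $v_{j'}$. Every row and column in use is then within $O(N^2\varepsilon/\gamma)=O(N^{-5})$ of a best response in $(A,B)$. This proves (i).

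**Step 5: the converse.** Let $(P,Q)$ be a Nash equilibrium of $(A,B)$. Let $b$ play each of $\pm i$ with probability $P_i/2$, let $m$ play each of $\pm Mj$ with probability $Q_j/2$, and let $z=0$.

All means vanish, so $z=0$ is optimal. By the marginal bounds of Step 1, the best responses of $b$ and $m$ lie in the range considered there. Formulas (A.3), (A.4), (A.7) and (A.8) hold with $\tau_b=\tau_m=0$ and $v_j=Mj$.

An action of $b$ farther than $1/10$ from $I$ loses at least $\delta-O(\gamma)>0$. An action of $m$ farther than $1/40$ from $MI$ loses at least $\delta(40M)^{-2}-O(\gamma)>0$. The remaining actions are unprofitable by (A.8). ∎

### Proof of Lemma 3

**Step 1: localization.** The segments other than the peak have prices $O(L)$ and total duration $O(C^2/L)$. By the derivative formula in the proof of Lemma 1, they contribute $O(C^2)$ to any marginal profit.

If generator $i$ is at capacity in the peak segment, the price there is at most $25L-x_i$. Its marginal profit is then at most $4L-x_i+O(C^2)$. Otherwise its marginal profit is at most $-K_i+O(C^2)$. So every capacity that earns within $N^{-15}$ of a best response is at most $5L$.

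When all capacities are at most $5L$, all three plants are at capacity in the peak segment. The profit of $b$ in that segment, net of the part $(21L-\nu_b)x_b$ of its investment cost, is

$$(L+u)(L-u-v-z)=L^2-L(v+z)-u(u+v+z). \tag{A.9}$$

The symmetric formulas hold for $m$ and $p$. The expected marginal profit of $b$ is thus $-2u-\bar v-\bar z+O(C^2)$. Every action that earns within $N^{-15}$ of a best response therefore satisfies

$$u=\max\{-L,-\tfrac12(\bar v+\bar z)\}+O(C^2), \tag{A.10}$$

and likewise for $v$ and $z$.

Consider an $N^{-15}$-supported equilibrium and put $\sigma=\bar u+\bar v+\bar z$. Averaging (A.10) gives $\min\{\bar u+L,(\bar u+\sigma)/2\}=O(C^2)$. Hence $\bar u=-\min\{L,\sigma\}+O(C^2)$. Adding the three such relations gives $\sigma+3\min\{L,\sigma\}=O(C^2)$, so $\sigma=O(C^2)$. All the means, and by (A.10) all support points, are then $O(C^2)$.

**Step 2: profits on the box $|u|,|v|,|z|\le C^3$.** On this box, $\nu_p<t_b<t_m<t_p$. By (1), generators $p$, $m$ and $b$ are at capacity exactly when the intercept is at least

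$$\tfrac{14}3L+u+v+2z,\qquad4L+u+3v,\qquad3L+4u,$$

respectively. The regimes are therefore as follows.

- In a segment of type $F$, generators $b$ and $m$ are at capacity, and only $p$ can switch.
- In a segment of type $G$, generator $b$ is at capacity, $p$ is not, and only $m$ can switch.
- In a segment of type $H$, generators $m$ and $p$ are below capacity, and only $b$ can switch.
- In the off-peak segment, all three are below capacity.

The operating profit of a generator that stays below capacity does not depend on its own action.

Let $\kappa$ be the cutoff of the switching generator minus the intercept. Solving (1) gives the following prices.

| Type | $\kappa$ | Price if $\kappa\le0$ | Price if $\kappa>0$ |
|---|---|---|---|
| $F$ | $u+v+2z-a$ | $t_p-\kappa$ | $t_p-\kappa/2$ |
| $G$ | $u+3v-a$ | $t_m-\kappa/2$ | $t_m-\kappa/3$ |
| $H$ | $4(u-a)$ | $t_b-\kappa/3$ | $t_b-\kappa/4$ |

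The operating profit per unit of time is $x_i(p^s-\nu_i)$ at capacity and $(p^s-\nu_i)^2$ below it. For example, in a segment of type $G$ the profit of $m$ is exactly

$$x_m\big(x_m-\tfrac12\kappa\big)-\tfrac16x_m\kappa^++\tfrac19(\kappa^+)^2 .$$

Expand each profit, and discard the terms that do not depend on the generator's own action. Up to an error $O(C^6)$, the result is $L$ times the entry below.

| Type | Generator $b$ | Generator $m$ | Generator $p$ |
|---|---|---|---|
| $F$ | $\frac23u+\frac12\kappa^+$ | $\frac13v+\frac12\kappa^+$ | $0$ |
| $G$ | $\frac56u+\frac16\kappa^+$ | $\frac12v-\frac16\kappa^+$ | $0$ |
| $H$ | $\frac23u-\frac16\kappa^+$ | $0$ | $0$ |

Multiply by the durations and sum. The terms in $\kappa^+$ give the sums over knots in (6), with the signs required by (4). The linear terms total $(\frac43\hat F+5\hat G+\hat H)u$ for $b$ and $(\frac23\hat F+3\hat G)v$ for $m$. The costs (7) replace them by $(F_-+G_--H_-)u$ and $(F_--3G_-)v$, again as (4) and (6) require.

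These segments have total duration $O(C/L)$. Adding (A.9), we obtain on the box

$$\Pi_i=\pi_i+(\text{a function of the rivals' actions})+O(C^7/L), \tag{A.11}$$

and the error is $O(N^{-16})$.

**Step 3: transfer.** In both parts of the lemma, the profile has support within $O(C^2)$ of the origin. Best responses to it lie in the box. For the market this follows from (A.10), and for the reduced game from the Lipschitz bound on $F,G,H$. By (A.11), the loss of a support point relative to a best response differs by $O(N^{-16})$ between the two games. ∎

### Proof of Theorem 3

The functions (5) are piecewise polynomial with rational coefficients, and there are $O(CL)$ knots. The market is therefore computable in polynomial time. Properties (i) and (ii) follow from Lemmas 2 and 3, since $R\le C$. ∎

### Proof of Corollary 1

Take $N\ge k$ large, let $A$ be the identity matrix, and let $B_{ij}=1-A_{ij}$. This is a constant-sum game with value $1/N$ for the row player. In any $N^{-4}$-equilibrium,

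$$\min_iP_i\ge N^{-1}-2N^{-4},\qquad\max_jQ_j\le N^{-1}+2N^{-4}.$$

The second inequality gives $\min_jQ_j\ge N^{-1}-2N^{-3}>0$. By Theorem 3(i), both $b$ and $m$ use all $N$ labels. ∎

### Proof of Theorem 4

We use two published results. First, finding an approximate Nash equilibrium of a finite normal-form game with a fixed number of players is in PPAD (Daskalakis, Goldberg and Papadimitriou (2009)). Second, for every constant $c>0$, finding an $N^{-c}$-equilibrium of an $N\times N$ game with payoffs in $[0,1]$ is PPAD-hard (Chen, Deng and Teng (2009)).

*Membership.* By (2), $\Pi_i$ is Lipschitz in $x_i$ with constant $T\alpha^1+K_i$. Restrict the capacities to a grid of mesh at most $\varepsilon/(2(T\alpha^1+\max_iK_i))$. The resulting finite game has polynomial size. Each of its $\varepsilon/2$-equilibria is an $\varepsilon$-equilibrium of the market.

*Hardness.* Given $(A,B)$, construct the market of Theorem 3. If $n>3$, add generators with operating cost $\nu_p$ and investment cost $(8n+1)T\alpha^1$. Assumption 1 still holds. Let $\Gamma\ge1$ be a polynomial bound on all $|\Pi_i|$, and put

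$$\eta=\tfrac12N^{-15},\qquad\varepsilon=\frac{\eta^2}{16n\Gamma}.$$

Take any $\varepsilon$-equilibrium. Each generator puts probability at most $2\varepsilon/\eta$ on capacities that earn more than $\eta/2$ below a best response. Remove these capacities and renormalize. The expected profit of any action changes by at most $4n\Gamma\varepsilon/\eta=\eta/4$. The new profile is therefore $\eta$-supported.

By (2), each added generator then has capacity at most $\eta/(8nT\alpha^1)$. A unit of its capacity changes a rival's profit by at most $2T\alpha^1$. Deleting the added generators thus changes the other profits by at most $\eta/4$, and leaves an $N^{-15}$-supported equilibrium of the three-generator market.

By Theorem 3, the labels of this profile form an $N^{-4}$-equilibrium of $(A,B)$. The label distributions of the original profile differ from them by at most $2\varepsilon/\eta$ in total variation, so they form an $N^{-3}$-equilibrium.

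After a change of units, the data are polynomially bounded integers and the tolerance can be taken inverse-polynomial. The reduction is therefore polynomial in the unary encoding. ∎

## Notation

| Symbol | Meaning |
|---|---|
| $\alpha^s,\ d_s,\ T$ | intercept and duration of segment $s$; total duration |
| $K_i,\ \nu_i$ | investment and operating costs |
| $x_i,\ t_i$ | capacity and threshold $\nu_i+x_i$ |
| $y_i^s,\ p^s$ | spot output and price |
| $\lambda_i^s,\ \Lambda_i$ | scarcity rent in segment $s$ and in total |
| $\Pi_i,\ \pi_i$ | payoff in the market and in the reduced game |
| $b,\ m,\ p$ | base, mid-merit and peak generators |
| $u,\ v,\ z$ | their capacities minus $L$ |
| $F,\ G,\ H$ | convex functions defining the reduced game |
| $A,\ B;\ P,\ Q$ | payoff matrices; label distributions |
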